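\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Online Task Assignment with Controllable Processing Time\\ from a Single Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online task assignment with controllable processing time, each arriving task may be given to a reusable machine at one of $L$ levels. A machine that rejects pays a level-dependent penalty out of a budget. Existing guarantees require the arrival distribution of every time step. We replace these distributions by \emph{one} sampled arrival sequence. Arrivals are independent over time, and the other task data, including the processing-time distributions, remain known.

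Our main algorithm runs in expected polynomial time. It is $1/2$-competitive with unlimited rejections, which is optimal even for known distributions. It is $\Delta/(3\Delta-1)$-competitive for integer budgets at most $\Delta$ and arbitrary integer penalties. If the $|U|$ machines form pools of at least $k$ identical copies, one sample gives the ratio $1-O(\Delta\sqrt{\log(2|U|\Delta T)/k})$ over a horizon $T$. With unlimited rejections this holds with $\Delta=1$ and is optimal up to the logarithm. In that case we also obtain $1-O(k^{-1/4}\sqrt{\log k})$, independently of $|U|$ and $T$. None of these bounds depends on $L$. In contrast, if the processing-time distributions are replaced by a fixed number of samples, no ratio above $1/L$ can be guaranteed.
\end{abstract}

\section{Introduction}

We study how much a platform must know about future demand in order to assign tasks to reusable machines. Our starting point is the model of Wu, Bao and Ge~\cite{WBG}. For each arriving task the platform chooses a machine and a processing level, which trades reward against processing time. The machine may refuse, and it leaves the system once its penalties exhaust its budget.

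The guarantees for this model assume \emph{known adversarial distributions} (KAD): the platform is told the probability of every task type at every time. The applications that motivate the model rarely supply this information.

\textbf{1. Edge computing.} A task type records a user, an input and the accuracy of each available model on that input. Most types occur only once.

\textbf{2. Ride-sharing.} A task type is an origin and a destination. The platform holds logs of earlier days, in which most combinations of type and minute never appear.

Estimating the probabilities does not solve the problem, since tasks too rare to appear in the logs may carry most of the expected reward. We show that no estimate is needed. Our setting has four features.\\
\textbf{A. One sample:} arrivals are independent over time, and the platform sees one independent draw of the whole sequence in advance.\\
\textbf{B. Reusable machines:} a machine returns after a random time whose distribution is known.\\
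\textbf{C. Controllable processing time:} reward and processing time may depend on the task, the machine and the level in any way.\\
\textbf{D. Rejection budgets:} penalties are arbitrary nonnegative integers.

Our main contribution is the Sample-based Machine and Level Assignment (SMLA) Algorithm. From one sample it attains both ratios that~\cite{WBG} states under KAD: $1/2$ with unlimited rejections (Theorem~\ref{th:unlimited}), and $\Delta/(3\Delta-1)$ when the finite budgets are at most $\Delta$ (Theorem~\ref{th:limited}). The second result also closes a gap under KAD. When a penalty may exceed a budget, the algorithm of~\cite{WBG} can have a ratio arbitrarily close to zero (Proposition~\ref{pr:omla}).

We then consider pools of at least $k$ identical machines. With unlimited rejections, one sample gives a ratio that tends to $1$ as $k$ grows, uniformly over all instances (Theorem~\ref{th:free}). A second algorithm allows budgets and loses a fraction $O(\Delta\sqrt{\log(2|U|\Delta T)/k})$ (Theorem~\ref{th:rate}). A loss of order $1/\sqrt{k}$ is unavoidable even under KAD (Proposition~\ref{pr:known}). Thus the insensitivity to the levels observed in~\cite{WBG} does not require known arrival distributions. It does require knowledge of the processing times (Proposition~\ref{pr:durations}).

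The difficulty is that one sample must guide all decisions. The machine that the sample recommends is then correlated with that machine's current state. A recent reshuffling technique for non-reusable items~\cite{CZ,Vertex} removes this correlation, and Theorem~\ref{th:unlimited} is a short step from it. The technique controls conditional expectations of linear quantities. Running out of budget is a threshold event, so we need a further idea. We start each machine with a random penalty counter, or keep it dormant in reserve, and we wake it at a rate that keeps the counter exactly uniform. Every probability that the algorithm needs then becomes linear. For pools, expectations must be strengthened to concentration, which we obtain in two different ways.

\section{Related Work}

The first related line of work is \emph{online assignment of reusable resources}. Under KAD, Dickerson et al.~\cite{DSSX} obtained $1/2-\varepsilon$. Sumita et al.~\cite{Sumita} obtained $1/2$, and $\Delta/(3\Delta-1)$ for budgets with unit penalties. Wu et al.~\cite{WBG} added levels and level-dependent penalties. For $k$ identical units, Feng et al.~\cite{FNS} obtained $1-O(\sqrt{\log k/k})$, and Aminian et al.~\cite{ANN} removed the logarithm. All these algorithms use the arrival distributions.

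The second line is \emph{prophet inequalities from samples}, begun by Azar et al.~\cite{AKW}. One sample gives $1/2$ for a single item~\cite{RWW} and for matroids~\cite{ABHM}. For XOS auctions, D\"utting et al.~\cite{DKLRS} obtained a constant. Cristi and Zhang~\cite{CZ} and the paper~\cite{Vertex} recently reached $1/2$, which covers bipartite matching. These two works are the closest to ours. We take from them the reshuffling of past arrivals with their samples and the conditioning on a suffix of the sample. Resampling to make an acceptance probability exact also appears in~\cite{CZ}. Their items neither return nor accumulate penalties.

For non-reusable resources, Ghuge et al.~\cite{GSW} obtain $1-\varepsilon$ from one sample by posted prices, with capacities of order $\varepsilon^{-6}$ up to logarithms. Theorem~\ref{th:rate} needs order $\varepsilon^{-2}$ up to a logarithm for fixed $\Delta$, and does not use posted prices. It runs the nested linear programs of Kesselheim et al.~\cite{KRTV} on an artificial random order. Its analysis pairs a forward and a reverse martingale, as Aden-Ali et al.~\cite{ACSZ} do in learning theory.

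\section{Model}

There is a set $U$ of machines, a finite set $V$ of task types, and a horizon $T$. One type has no compatible machine and stands for ``no arrival''. The task $R_t$ at time $t$ is drawn from an unknown distribution $P_t$. Before time $1$ the algorithm receives samples $S_t\sim P_t$ for $t\in[T]$. These $2T$ draws are mutually independent.

An arriving task is either discarded or assigned at once to an available compatible machine at a level $l\in[L]$. Each triple of task, machine and level has a known acceptance probability $q$, reward $r\ge0$, distribution $D$ on the positive integers, and integer penalty $\theta\ge0$. With probability $q$ the machine accepts, earns $r$, and is next available at time $t+d$, where $d\sim D$. Otherwise the task is lost and the machine pays $\theta$. These outcomes are drawn independently for each assignment. Machine $u$ is removed when its penalties total at least its integer budget $\Delta_u\ge1$.

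We represent a machine with unlimited rejections by $\Delta_u=1$ and zero penalties. With this convention, let $\Delta=\max_u\Delta_u$. The model of~\cite{WBG} is a special case, in which $D$ and $\theta$ depend only on the level and $q$ does not depend on it.

\subsection{Solution Overview}

We define a linear program (LP) for any complete task sequence. At each time we solve it on a random mixture of sampled and real tasks, and its solution proposes a machine and a level. Each machine then decides whether to admit the proposal.

\subsection{Offline Optimal Value and Competitive Ratio}

For a sequence $Z\in V^T$, let $\OPT(Z)$ be the best expected reward of an adaptive policy that knows $Z$ in advance. As in~\cite{Sumita,WBG}, this policy does not know an outcome before making the assignment. An algorithm is $\alpha$-competitive if its expected reward is at least $\alpha\,\E[\OPT(R)]$ for all $P_1,\dots,P_T$. The expectation includes the sample.

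\subsection{Linear Programming}

An \emph{option} $a$ consists of a task type, a compatible machine $u$, a level, and a label, either \emph{safe} or \emph{final}. It inherits $q_a,r_a,D_a,\theta_a$, and we put $w_a=q_ar_a$. The label safe is allowed only if $\theta_a<\Delta_u$. The label final means that the machine will not be used again if it rejects. Let $\A_u$ be the set of options on machine $u$.

The \emph{holding time} $h_a$ equals the processing time after an acceptance, $1$ after a safe rejection, and $\infty$ after a final rejection. An assignment at time $s$ \emph{holds} its machine at times $s,\dots,s+h_a-1$. Put
\[
H_a(i)=\Pr\{h_a>i\},\qquad g_a=(1-q_a)\,\theta_a\,\mathbf 1\{a\text{ is safe}\}.
\]
The program $\texttt{Off}(Z)$ has variables $x_{t,a}\ge0$, fixed to zero unless $a$ is an option of $Z_t$:
\begin{align}
\max\quad&\sum_{t}\sum_a w_ax_{t,a}\nonumber\\
\text{s.t.}\quad&\sum_a x_{t,a}\le1&&(t\in[T]),\label{eq:task}\\
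&\sum_{s\le t}\sum_{a\in\A_u}H_a(t-s)\,x_{s,a}\le1&&(u\in U,\ t\in[T]),\label{eq:hold}\\
&\sum_{t}\sum_{a\in\A_u}g_a\,x_{t,a}\le\Delta_u-1&&(u\in U).\label{eq:budget}
\end{align}
Let $\LP(Z)$ be its value, and let $x(Z)$ be the optimal solution returned by a fixed deterministic solver.

\begin{lemma}[LP Upper Bound]\label{lm:lp}
$\LP(Z)\ge\OPT(Z)$ for every sequence $Z$.
\end{lemma}

Appendix~\ref{ap:proofs} contains the proofs of the lemmas and theorems.

\subsection{Sample-based Machine and Level Assignment (SMLA) Algorithm}

\textbf{Proposals.} A \emph{$t$-reshuffle} is a random sequence $Z$ with $Z_s=S_s$ for $s\ge t$. For each $s<t$, a fresh fair coin sets $Z_s$ to $S_s$ or $R_s$. At time $t$ we draw a $t$-reshuffle and replace its $t$-th entry by $R_t$, obtaining $Z'$. The \emph{proposal} $a_t$ equals $a$ with probability $x_{t,a}(Z')$ and is empty with the remaining probability.

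\textbf{Machine states.} SMLA regards each machine as \emph{dormant}, \emph{active} or \emph{retired}. Only active machines receive tasks. An active machine has a counter in $\{0,\dots,\Delta_u-1\}$, and it is \emph{free} if no earlier assignment holds it. Define $\gamma_u=1/(3\Delta_u-1)$ and
\[
b_{u,t}(Z)=\sum_{s<t}\sum_{a\in\A_u}H_a(t-s)\,x_{s,a}(Z),\qquad
m_{u,t}(Z)=\Delta_u-1-\sum_{s<t}\sum_{a\in\A_u}g_a\,x_{s,a}(Z).
\]
These are the occupancy and the unused budget in the plan for $Z$. Constraints~\eqref{eq:hold} and~\eqref{eq:budget} give $0\le b_{u,t}\le1$ and $0\le m_{u,t+1}\le m_{u,t}\le\Delta_u-1$. Hence all probabilities in Algorithm~\ref{alg:smla} are valid. A machine with $\Delta_u=1$ is never dormant.

\begin{algorithm}[ht]
\caption{SMLA}\label{alg:smla}
\begin{algorithmic}[1]
\State make each $u$ active, with a uniform counter, with probability $2\Delta_u\gamma_u$; otherwise make it dormant
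\For{$t=1,\dots,T$}
 \State observe $R_t$ and draw the proposal $a_t$
 \If{$a_t\in\A_u$ for an active and free $u$, and \Call{Admit}{$u,t$}}
  \State make the assignment $a_t$
  \State after a safe rejection, add $\theta_{a_t}$ to the counter, and retire $u$ if it is now at least $\Delta_u$
 \EndIf
 \State call \Call{Wake}{$u,t$} for every dormant $u$
\EndFor
\Function{Admit}{$u,t$}
 \Loop
  \State with probability $1/2$, \Return true
  \State draw a $t$-reshuffle $Z$; with probability $1-b_{u,t}(Z)$, \Return false
 \EndLoop
\EndFunction
\Procedure{Wake}{$u,t$}
 \State draw $(t+1)$-reshuffles until one is kept, keeping $Z$ with probability $m_{u,t}(Z)/(\Delta_u-1)$
 \State choose $a\in\A_u$ with probability $g_ax_{t,a}(Z)/m_{u,t}(Z)$, and nothing otherwise
 \State if $a$ was chosen, make $u$ active with a counter uniform in $\{0,\dots,\theta_a-1\}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

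Every assignment of SMLA is feasible. An active and free machine is idle and has made no final rejection. Its penalties therefore total at most its counter, which is less than $\Delta_u$.

\section{Competitive Ratio Analysis}

We first compare the proposals with a reference system (Lemma~\ref{lm:ref}). This lets us compute the conditional distribution of each machine's state (Lemma~\ref{lm:balance}), from which Theorems~\ref{th:unlimited} and~\ref{th:limited} follow. We then turn to pools.

\subsection{Reference System}

Generate the input as follows. Draw two independent sequences $Y^0,Y^1$ from $P_1\times\dots\times P_T$ and independent fair bits $\sigma_t$. Set $S_t=Y_t^{\sigma_t}$ and $R_t=Y_t^{1-\sigma_t}$. For $t\in[T+1]$, let $\F_t$ be generated by $Y^0,Y^1$ and $\sigma_t,\dots,\sigma_T$. These $\sigma$-fields decrease with $t$.

The reference system is the plan $x(S)$, viewed through $\F_t$. For a function $\phi$ of sequences, write $\E_t[\phi]=\E[\phi(S)\mid\F_t]$. This is also the mean of $\phi$ over a $t$-reshuffle. The next lemma is the idea of~\cite{CZ,Vertex} in our notation. It holds for any fixed map $x(\cdot)$ that satisfies~\eqref{eq:task}.

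\begin{lemma}[Reference System]\label{lm:ref}
(i) Given $\F_t$, the proposals and reshuffles with index at least $t$ are independent of $\sigma_1,\dots,\sigma_{t-1}$ and of all other random choices and outcome draws.\\
(ii) For $s<t$, we have $\Pr\{a_s=a\mid\F_t\}=\E_t[x_{s,a}]$.
\end{lemma}

\begin{lemma}[Balance Equations]\label{lm:balance}
Fix $u$, a counter value $j$, and times $t\le\tau$. At the start of time $t$,
\begin{align}
\Pr\{u\text{ is dormant}\mid\F_t\}&=\gamma_u\,\E_t[m_{u,t}],\label{eq:dormant}\\
\Pr\{u\text{ is active with counter }j\mid\F_t\}&=2\gamma_u,\label{eq:active}\\
\Pr\{u\text{ is active with counter }j\text{ and held at }\tau\mid\F_t\}&=\gamma_u\sum_{s<t}\sum_{a\in\A_u}H_a(\tau-s)\,\E_t[x_{s,a}],\label{eq:held}
\end{align}
where~\eqref{eq:held} counts only assignments made before $t$. Moreover, SMLA assigns $a\in\A_u$ at time $t$ with probability exactly $\Delta_u\gamma_u\,\E[x_{t,a}(S)]$.
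\end{lemma}

\subsection{Unlimited Rejection Case}

Here every machine is always active. Given $\F_t$, it is free with probability $1-\E_t[b_{u,t}]/2$, and \textsc{Admit} reduces this to exactly $1/2$.

\begin{theorem}[Unlimited Rejection]\label{th:unlimited}
With one sample and unlimited rejections, SMLA is $1/2$-competitive and runs in expected polynomial time.
\end{theorem}

\subsection{Limited Rejection Case}

A safe rejection with penalty $\theta$ shifts a uniform counter upward by $\theta$. The top $\theta$ values retire, and the bottom $\theta$ values are left empty. \textsc{Wake} refills exactly those values from the event that the machine is dormant.

This explains the ratio. Divide the probability space of a machine into $3\Delta_u-1$ equal shares. Of these, $\Delta_u$ shares admit the current proposal and $\Delta_u$ shares cover the chance of being held. The remaining $\Delta_u-1$ shares start dormant, and by~\eqref{eq:budget} they suffice for all refills.

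\begin{theorem}[Limited Rejection]\label{th:limited}
With one sample, integer budgets at most $\Delta$ and arbitrary nonnegative integer penalties, SMLA is $\Delta/(3\Delta-1)$-competitive and runs in expected polynomial time.
\end{theorem}

\subsection{Pooled Machines Case}

Suppose now that the machines are partitioned into \emph{pools}. Machines in a pool have the same budget, compatible tasks and parameters. In this subsection and its proofs, $u$ denotes a pool, and its size is $k_u\ge k$.

With unlimited rejections, we split the time steps at random into $m$ groups. Each group makes proposals by reshuffling, using its own LP with slightly less than a $1/m$ share of each pool. A proposal is assigned whenever its pool has an idle machine. The occupancy caused by one group need not concentrate, but it has an exponential tail, and the groups are conditionally independent.

\begin{theorem}[Pools, Uniform Bound]\label{th:free}
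Let $0<\varepsilon<1/5$ and $k\ge\lceil3\varepsilon^{-2}\ln(1/\varepsilon)\rceil^2$. With one sample, unlimited rejections and pools of size at least $k$, there is a polynomial-time $(1-5\varepsilon)$-competitive algorithm. Thus the ratio is $1-O(k^{-1/4}\sqrt{\log k})$ as $k\to\infty$, uniformly over all other parameters.
\end{theorem}

Splitting the pools costs accuracy. Our last algorithm avoids the split, and plans each real task together with a random prefix of the sample. It pays a logarithm for a union bound, and it allows budgets.

\begin{theorem}[Pools, Square-Root Bound]\label{th:rate}
With one sample, integer budgets at most $\Delta$, arbitrary nonnegative integer penalties and pools of size at least $k$, there is a polynomial-time algorithm with competitive ratio
\[
1-O\Big(\Delta\sqrt{\log(2|U|\Delta T)/k}\Big).
\]
The implied constant is absolute. Unlimited rejections are covered by $\Delta=1$.
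\end{theorem}

\section{Conclusion}

For independent arrivals and known processing-time distributions, one sampled sequence recovers the ratios $1/2$ and $\Delta/(3\Delta-1)$, and it gives near-optimal reward on large pools. We do not claim that $\Delta/(3\Delta-1)$ is optimal for $\Delta\ge2$. We also leave open whether one sample gives $1-O(1/\sqrt k)$ for pools with unlimited rejections, with no dependence on $|U|$ or $T$.

\appendix

\section{Hardness Analysis}

The first proposition records two standard bounds; see~\cite{HKS,WBG}.

\begin{proposition}\label{pr:known}
Even under KAD and without rejections, no algorithm guarantees more than $1/2$ in general, or more than $1-\Omega(1/\sqrt k)$ for a pool of size $k$ with $T=2k$.
\end{proposition}

\begin{proof}
Let every processing time be $T$. For one machine, take a sure task of reward $1$, followed by a task of reward $1/\delta$ that arrives with probability $\delta$. The offline value is $2-\delta$ and the online value is $1$.

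For a pool, take $k$ sure tasks of reward $1$, followed by $k$ tasks of reward $2$ that each arrive with probability $1/2$. If $N$ of the latter arrive, the offline reward is $k+N$. An algorithm that saves $j$ machines for them earns at most $k-j+2\min\{N,j\}=k+N-|N-j|$. Finally, $\min_j\E|N-j|=\Omega(\sqrt k)$.
\end{proof}

\begin{proposition}\label{pr:durations}
Fix $L$, $N$ and $\zeta>0$. An algorithm that knows each processing-time distribution only through $N$ samples cannot be $(1/L+\zeta)$-competitive for all horizons. This holds even with one machine, known arrivals and no rejections.
\end{proposition}

\begin{proof}
A task arrives at every step, and level $l$ pays $K^l$, where $K>1$. In instance $j\in[L]$, levels $l\le j$ take one step. Each higher level takes $T$ steps with probability $\delta$, and one step otherwise. Choose a level $j$ that the algorithm uses at most $T/L$ times in expectation on instance $L$.

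On instance $j$, all samples equal $1$ except with probability at most $NL\delta$. If they do, the run can be coupled with the run on instance $L$ until the first long processing time, after which nothing is earned. In all cases, levels above $j$ are used at most $1/\delta$ times in expectation. The expected reward is therefore at most
\[
K^jT\,(1/L+1/K+NL\delta)+K^L/\delta,
\]
while the offline value is at least $K^jT$. Take $K$ large, then $\delta$ small, then $T$ large.
\end{proof}

\begin{proposition}\label{pr:omla}
For every $n\ge2$ there is an instance of the model of~\cite{WBG}, with all budgets $1$ and penalties $1$ and $n$, on which their algorithm OMLA has ratio at most $6/n$.
\end{proposition}

\begin{proof}
OMLA selects edge $e$ and level $l$ at time $t$ with the probability $x_{e,l,t}$ given by an optimal solution of its LP. With $\theta=\max_l\theta_l$, the budget constraint of that LP is
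\[
\sum_{t,l}\sum_{e\ni u}x_{e,l,t}\big[\theta q_e\Pr\{d_l>T-t\}+(1-q_e)\theta_l\big]\le\Delta_u+\theta-1.
\]
Take $T=n$ and machines $u_0,\dots,u_n$. Task $t$ surely arrives at time $t$ and is compatible with $u_0$ and $u_t$. All acceptance probabilities are $1/2$. The two levels have processing times $1,2$ and penalties $1,n$. They pay $3,4$ on $u_0$ and $1,2$ on $u_t$. Sending task $t$ to $u_t$ at level $2$ shows that the offline value is at least $n$.

Sending every task to $u_0$ at level $1$ is feasible for the LP and has value $3n/2$. The displayed constraint allows mass at most $2$ on level $2$ of $u_0$. A solution with mass $M$ on the other machines thus has value at most $\frac32(n-M)+1+M$. Hence $M\le2$ at every optimum, and OMLA earns at most $2$ on those machines. Machine $u_0$ accepts at most one task in expectation before its first rejection, so it earns at most $4$.
\end{proof}

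\section{Complexity Analysis}\label{ap:time}

We assume rational input, with each $D_a$ given by its probabilities up to $T$. Every LP in the paper then has polynomial size, where in Theorem~\ref{th:rate} we may assume $\Delta\le k$. The pool algorithms solve one LP per step.

SMLA solves one LP for the proposal and at most one in expectation in \textsc{Admit}. For \textsc{Wake}, put $M=\E_{t+1}[m_{u,t}]$. Given $\F_{t+1}$, the call occurs with probability $\gamma_uM$ by~\eqref{eq:dormant}. If $M>0$, it takes $(\Delta_u-1)/M$ draws in expectation. The product is less than $1/3$. So SMLA solves at most $2+|U|/3$ programs per step, in expectation over the input and its own choices.

\section{Proof of Lemmas and Theorems}\label{ap:proofs}

We draw an independent outcome in advance for every time and option. It is revealed only if that assignment is made. An assignment of $a$ therefore contributes $w_a$ in expectation.

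\subsection{Proof of Lemma \ref{lm:lp}}

Run an optimal offline policy on $Z$. Label an assignment final if its penalty is at least the machine's remaining budget, and safe otherwise. Let $x_{t,a}$ be the probability of using $a$ at time $t$. Then~\eqref{eq:task} holds and the objective equals $\OPT(Z)$.

The label is fixed before the outcome is revealed. So the left side of~\eqref{eq:hold} is the expected number of assignments that hold $u$ at time $t$, and this number never exceeds one. The left side of~\eqref{eq:budget} is the expected total penalty of safe rejections. These leave a positive integer budget, so their total never exceeds $\Delta_u-1$. \qed

\subsection{Proof of Lemma \ref{lm:ref}}

The sum modulo $2$ of $\sigma_s$ and a fresh fair bit is a fair bit independent of everything else. We may therefore regard a reshuffle as choosing between $Y^0_s$ and $Y^1_s$ with its own fresh bits. A proposal or reshuffle with index at least $t$ is then a function of its own fresh randomness and of $\F_t$-measurable data. This gives (i).

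Given $\F_{s+1}$, the task $R_s$ is a fair choice between $Y_s^0$ and $Y_s^1$. The sequence used for $a_s$ is thus distributed as an $(s+1)$-reshuffle, and $\Pr\{a_s=a\mid\F_{s+1}\}=\E_{s+1}[x_{s,a}]$. Since $\F_t\subseteq\F_{s+1}$, the tower property gives (ii). \qed

\subsection{Proof of Lemma \ref{lm:balance}}

We use induction on $t$ and write $\gamma=\gamma_u$. At $t=1$ the three equations follow from the initialization, because $1-2\Delta_u\gamma=(\Delta_u-1)\gamma$. Assume that they hold at $t$. By the tower property they also hold with $\F_t,\E_t$ replaced by $\F_{t+1},\E_{t+1}$. Put $\bar x_a=\E_{t+1}[x_{t,a}]$.

1) \emph{Admission.} Let $B=\E_t[b_{u,t}]$. Given $\F_t$, the probability $p$ that \textsc{Admit} returns true satisfies $p=1/2+Bp/2$, so $p=1/(2-B)$. By~\eqref{eq:active} and~\eqref{eq:held} with $\tau=t$, the machine is active and free with counter $j$ with probability $\gamma(2-B)$. By Lemma~\ref{lm:ref}(i), the state, the proposal and the draws of \textsc{Admit} are independent given $\F_t$. Multiplying their probabilities and applying Lemma~\ref{lm:ref}(ii), we get, for $a\in\A_u$,
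\begin{equation}\label{eq:flow}
\Pr\{a\text{ is assigned at }t\text{ while the counter is }j\mid\F_{t+1}\}=\gamma\,\bar x_a.
\end{equation}
Summing over $j$ and taking expectations proves the last claim of the lemma. In the remaining steps, all probabilities are conditional on $\F_{t+1}$.

2) \emph{Holds.} Let $\tau\ge t+1$. A machine already held at $\tau$ is also held at $t$, so its state does not change. An assignment of $a$ at time $t$ holds the machine at $\tau$ with probability $H_a(\tau-t)$. This requires an acceptance or a final rejection, and both leave the machine active with the same counter. By~\eqref{eq:flow}, the left side of~\eqref{eq:held} grows by $\gamma\sum_{a\in\A_u}H_a(\tau-t)\bar x_a$. This proves~\eqref{eq:held} at $t+1$.

3) \emph{Counters.} Fix a safe $a\in\A_u$. By~\eqref{eq:flow}, its rejection moves probability $\gamma(1-q_a)\bar x_a$ out of every counter value $j$. It moves the same amount into $j$ exactly when $j\ge\theta_a$. The net loss at $j$ is therefore $\gamma W_j$, where
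\[
W_j=\sum_{\text{safe }a\in\A_u}(1-q_a)\,\bar x_a\,\mathbf 1\{j<\theta_a\}.
\]

4) \emph{Waking.} Let $M=\E_{t+1}[m_{u,t}]$, so that the machine is dormant with probability $\gamma M$. Safe options have $\theta_a<\Delta_u$, and hence
\[
\sum_jW_j=\sum_{a\in\A_u}g_a\bar x_a=M-\E_{t+1}[m_{u,t+1}].
\]
If $M=0$, then every $W_j$ is zero and \textsc{Wake} is almost surely not called. Otherwise the kept sequence has density $m_{u,t}(Z)/M$ relative to a $(t+1)$-reshuffle. It is independent of the event that $u$ is dormant, by Lemma~\ref{lm:ref}(i). Since $m_{u,t}(Z)=0$ forces $g_ax_{t,a}(Z)=0$, option $a$ is chosen with probability $g_a\bar x_a/M$. A dormant machine thus wakes with counter $j$ with probability $W_j/M$.

The gain at $j$ is $\gamma M\cdot W_j/M=\gamma W_j$. It cancels the loss in step 3, which proves~\eqref{eq:active} at $t+1$. The dormant probability becomes $\gamma(M-\sum_jW_j)=\gamma\,\E_{t+1}[m_{u,t+1}]$, which proves~\eqref{eq:dormant}. \qed

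\subsection{Proof of Theorems \ref{th:unlimited} and \ref{th:limited}}

The function $z/(3z-1)$ decreases for $z\ge1$, and $S$ has the distribution of $R$. By Lemmas~\ref{lm:balance} and~\ref{lm:lp}, the expected reward of SMLA is
\[
\sum_u\frac{\Delta_u}{3\Delta_u-1}\sum_t\sum_{a\in\A_u}w_a\,\E[x_{t,a}(S)]
\ge\frac{\Delta}{3\Delta-1}\,\E[\LP(S)]
\ge\frac{\Delta}{3\Delta-1}\,\E[\OPT(R)].
\]
Unlimited rejections correspond to $\Delta=1$. Appendix~\ref{ap:time} gives the running time. \qed

\subsection{Proof of Theorem \ref{th:free}}

Options now name pools, and all are safe. Let $\LP'(Z)$ be the value of $\texttt{Off}(Z)$ with right side $k_u$ in~\eqref{eq:hold}. Summing the solution from Lemma~\ref{lm:lp} over each pool gives $\LP'(Z)\ge\OPT(Z)$.

Put $m=\lceil3\varepsilon^{-2}\ln(1/\varepsilon)\rceil$ and $\kappa_u=(1-\varepsilon)k_u/m$. Place each time independently and uniformly in one of $m$ groups. The program of group $C$ uses only times in $C$ and has right side $\kappa_u$ in~\eqref{eq:hold}. Let $\LP_C(Z)$ be its value, and let $x(Z)$ combine the optimal solutions of all groups. The algorithm draws proposals from $x(\cdot)$ as before and assigns each one if its pool has an idle machine.

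1) \emph{Value of the proposals.} Fix $Z$, and let $y$ be $(1-3\varepsilon)$ times an optimal solution for $\LP'(Z)$. For $t\in C$, delete the variables of time $t$ on pool $u$ if
\[
\sum_{s<t,\ s\in C}\ \sum_{a\in\A_u}H_a(t-s)\,y_{s,a}>\kappa_u-1.
\]
What remains is feasible for every group. Indeed, each $H_a$ is nonincreasing, so the occupancy at any time is at most the occupancy at the last undeleted time up to it. The latter is at most $(\kappa_u-1)+1$.

Given the group of $t$, the displayed sum has independent terms in $[0,1]$ and mean at most $(1-3\varepsilon)k_u/m$. Also $\kappa_u-1\ge(1-2\varepsilon)k_u/m$, since $k_u/m\ge m\ge1/\varepsilon$. By the Chernoff bound, deletion has probability at most $\exp(-\varepsilon^2k_u/(3m))\le\varepsilon$. With Lemma~\ref{lm:ref}(ii), this gives
\[
\E\sum_tw_{a_t}=\E\sum_C\LP_C(S)\ge(1-3\varepsilon)(1-\varepsilon)\,\E[\OPT(R)].
\]

2) \emph{Occupancy of one group.} Fix $u$, $t$ and the groups, and condition on $\F_t$. For $s<t$, let $I_s$ indicate that $a_s\in\A_u$ and that its holding time exceeds $t-s$, whether or not it was assigned. Let $N_C=\sum_{s<t,\,s\in C}I_s$. For every $s\le t$, Lemma~\ref{lm:ref} gives
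\[
\E\Big[\sum_{s'<s,\ s'\in C}I_{s'}\ \Big|\ \F_s,I_s,\dots,I_{t-1}\Big]
=\sum_{s'<s,\ s'\in C}\ \sum_{a\in\A_u}H_a(t-s')\,\E_s[x_{s',a}]\le\kappa_u.
\]
Write $\binom{N_C}{j}$ as the sum of $I_{s_1}\cdots I_{s_j}$ over $s_1<\dots<s_j<t$ in $C$. Summing out the smallest index repeatedly gives $\E[\binom{N_C}{j}\mid\F_t]\le\kappa_u^j$. For $z=\varepsilon/\kappa_u$ it follows that $\E[(1+z)^{N_C}\mid\F_t]\le1/(1-\varepsilon)$.

3) \emph{Blocking.} Given $\F_t$ and the groups, the variables $N_C$ depend on disjoint sets of bits, coins and outcomes. They are independent of each other and of $a_t$. A full pool requires $\sum_CN_C\ge k_u$. By Markov's inequality, the logarithm of the probability of this event is at most
\[
-m\ln(1-\varepsilon)-k_u\ln(1+z)
\le m\Big(-\ln(1-\varepsilon)-\frac{\varepsilon}{1-\varepsilon}\Big)+\frac{m^2\varepsilon^2}{2(1-\varepsilon)^2k_u}
\le-\frac{m\varepsilon^2}{2}+\varepsilon^2\le-\frac{m\varepsilon^2}{3}.
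\]
We used $\ln(1+z)\ge z-z^2/2$, $k_u\ge m^2$ and $m\ge6$. So, conditional on the proposal, it is blocked with probability at most $\varepsilon$. The ratio is at least $(1-3\varepsilon)(1-\varepsilon)^2\ge1-5\varepsilon$. \qed

\subsection{Proof of Theorem \ref{th:rate}}

We use Freedman's inequality~\cite{Freedman} in the following form. If martingale differences are bounded by $2$ in absolute value and their conditional variances sum to at most $\nu$, then their sum exceeds $\sqrt{2\nu\Lambda}+2\Lambda$ with probability at most $e^{-\Lambda}$. For independent terms this is Bernstein's inequality. That case also holds for sampling without replacement, with $\nu$ computed as for sampling with replacement~\cite[Theorem 4]{Hoeffding}.

Put $\Lambda=3\ln(2|U|\Delta T)$ and $\varepsilon=2\beta\Delta\sqrt{\Lambda/k}$, where $\beta\ge1$ is an absolute constant fixed in step 6. We may assume $\varepsilon<1$, and so $\Lambda\le k$.

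1) \emph{A program for pools.} Give each machine of pool $u$ a \emph{record} $j\in[\Delta_u]$, which is a lower bound on its remaining budget. A rejection lowers the record by the penalty. A machine whose record drops below $1$ is no longer used. An option now names a task, a pool, a level and a record, and it asks for an idle machine with that record.

For an option $a$ at time $t$, define $G_{u,j,\tau}(t,a)$ from its outcome as follows.
\begin{itemize}
\item It is $1$ if $a$ names $(u,j)$ and $t=\tau$.
\item It is $1$ if $a$ names $(u,j)$, $t<\tau$, and $a$ is either accepted with $t+d>\tau$ or rejected with $\theta_a>0$.
\item It is $-1$ if $a$ names $(u,j+\theta_a)$, $t<\tau$, and $a$ is rejected with $\theta_a>0$.
\item It is $0$ otherwise.
\end{itemize}
Suppose that $n_{u,j}$ machines start with record $j$ and that the assignments before $\tau$ were carried out. Then exactly $n_{u,j}-\sum_{t<\tau}G_{u,j,\tau}(t,a_t)$ machines with record $j$ are idle at the start of $\tau$. By induction, a list of assignments can be carried out if and only if
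\begin{equation}\label{eq:count}
\sum_tG_{u,j,\tau}(t,a_t)\le n_{u,j}\qquad\text{for all }u,j,\tau.
\end{equation}

An offline policy, with true budgets as records, satisfies~\eqref{eq:count} with $n_{u,j}=k_u\mathbf 1\{j=\Delta_u\}$. It also satisfies $\sum_t|G_{u,j,\tau}(t,a_t)|\le2k_u$, because each machine contributes $1$ at most once and $-1$ at most once.

Index both families of inequalities by $i\in J$, so that $|J|\le2|U|\Delta T$. Row $i$ has random coefficients $G_i(t,a)$, a pool size $k_i$ and a right side $b_i\in[0,2k_i]$. Its \emph{companion} $i'\in J$ is the row with coefficients $|G_i|$ and right side $2k_i$. Let $\LP^*(Z)$ be the maximum of $\sum_{t,a}w_ax_{t,a}$ subject to $x\ge0$,~\eqref{eq:task} and
\[
\sum_{t,a}\E[G_i(t,a)]\,x_{t,a}\le b_i\qquad(i\in J).
\]
Taking expectations as in Lemma~\ref{lm:lp} gives $\LP^*(Z)\ge\OPT(Z)$. Put $\eta=|J|e^{-\Lambda}$, and note that $T\eta\le1/k$.

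2) \emph{The algorithm.} Draw a uniform permutation $\pi$ of $[T]$, and let $I_\ell=\{\pi_1,\dots,\pi_\ell\}$. For $\rho=\ell/T\ge\Lambda/k$, program $\ell$ is the program above restricted to the times in $I_\ell$, with right sides $\rho b_i+4\sqrt{\rho k_i\Lambda}$. The deterministic solver is given the set $I_\ell$ and its tasks, without the order $\pi$.

For a task $v$, solve program $\ell$ on $S$ with entry $\pi_\ell$ replaced by $v$. Let $y_\ell(v)$ be the part of the solution at time $\pi_\ell$. For smaller $\ell$, set $y_\ell(v)=0$. At time $t=\pi_\ell$, propose $a$ with probability $(1-\varepsilon)y_\ell(R_t)_a$, and assign it if possible.

Initially, give each record $j<\Delta_u$ to $s_u=\lceil\beta\sqrt{k_u\Lambda}\rceil$ machines of pool $u$, and record $\Delta_u$ to the rest. Since $\Delta_us_u\le\varepsilon k_u$, every record satisfies
\begin{equation}\label{eq:spare}
n_{u,j}\ge(1-\varepsilon)k_u\mathbf 1\{j=\Delta_u\}+\beta\sqrt{k_u\Lambda}.
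\end{equation}

3) \emph{Value of the proposals.} Fix $S$ and an optimal solution for $\LP^*(S)$. The contributions of the $T$ times to row $i$ lie in $[-1,1]$. By the companion row, their squares sum to at most $2k_i$. Apply Bernstein's inequality with $\nu=2\rho k_i$, and use $\Lambda\le\rho k_i$. It shows that the restriction of the solution to $I_\ell$ is feasible for program $\ell$, except with probability $\eta$.

The value of this restriction has mean $\rho\,\LP^*(S)$ and never exceeds $\LP^*(S)$. So program $\ell$ has expected value at least $(\rho-\eta)\LP^*(S)$. Given $S$ and $I_\ell$, the time $\pi_\ell$ is uniform in $I_\ell$ and receives a $1/\ell$ share on average. Replacing $S_{\pi_\ell}$ by $R_{\pi_\ell}$ does not change the distribution of the input. Summing over $\ell$,
\begin{equation}\label{eq:value}
\E\sum_tw_{a_t}\ge(1-\varepsilon)(1-\Lambda/k-T\eta)\,\E[\LP^*(S)].
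\end{equation}

4) \emph{Loads of the sampled tasks.} From now on, condition on $Y^0,Y^1$. Let $X^S_{i,\ell}$ and $X^R_{i,\ell}$ be the contributions of $y_\ell(S_{\pi_\ell})$ and $y_\ell(R_{\pi_\ell})$ to row $i$. Let $X_i^S$ and $X_i^R$ be their sums over $\ell$. For both superscripts, $|X_{i,\ell}|\le X_{i',\ell}\le1$.

Fix $S$ and reveal $\pi_T,\pi_{T-1},\dots$ in turn. Just before $\pi_\ell$ is revealed, the solution of program $\ell$ on $S$ is known and $\pi_\ell$ is uniform in $I_\ell$. So $X^S_{i,\ell}$ has conditional mean at most $b_i/T+4\sqrt{k_i\Lambda/(\ell T)}$. These bounds sum to at most $b_i+8\sqrt{k_i\Lambda}$. Applied to $i'$, they also bound the sum of the conditional variances by $10k_i$. By Freedman's inequality, except with probability $\eta$,
\[
X^S_i\le b_i+O(\sqrt{k_i\Lambda})\qquad\text{for all }i\in J.
\]

5) \emph{Loads of the real tasks.} Now fix $\pi$ instead, and reveal $\sigma_{\pi_1},\sigma_{\pi_2},\dots$ in turn. Just before $\sigma_{\pi_\ell}$ is revealed, the map $y_\ell$ is known. Flipping this bit exchanges $X^S_{i,\ell}$ and $X^R_{i,\ell}$, so their difference $\xi_\ell=X^R_{i,\ell}-X^S_{i,\ell}$ is conditionally symmetric. For fixed $z>0$, the partial products of $\exp(z\xi_\ell-z^2\xi_\ell^2/2)$ therefore form a supermartingale. Also $\xi_\ell^2\le2(X^S_{i',\ell}+X^R_{i',\ell})$. By Markov's inequality, except with probability $e^{-\Lambda}$,
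\[
X^R_i-X^S_i\le z\,(X^S_{i'}+X^R_{i'})+\Lambda/z.
\]
Apply this first to the companion rows with $z=1/2$. With step 4, it gives $X^R_{i'}\le3X^S_{i'}+4\Lambda=O(k_i)$. Then apply it to every row with $z=\sqrt{\Lambda/k_i}$. Except with total probability $3\eta$, we obtain $X_i^R\le b_i+O(\sqrt{k_i\Lambda})$ for all $i$.

6) \emph{Execution.} Given $S$, $R$ and $\pi$, the proposals and their outcomes are independent over time. The sum $\sum_tG_i(t,a_t)$ has mean $(1-\varepsilon)X_i^R$ and variance at most $X^R_{i'}$. Hence, except with total probability $4\eta$,
\[
\sum_tG_i(t,a_t)\le(1-\varepsilon)b_i+\beta\sqrt{k_i\Lambda}\qquad\text{for all }i\in J.
\]
No constant in steps 4--6 depends on $\varepsilon$, so this fixes an absolute $\beta$. By~\eqref{eq:count} and~\eqref{eq:spare}, every proposal is assigned on this event.

Let $w^*$ be the largest $w_a$ among the options of tasks in $Y^0$ and $Y^1$. Unassigned proposals cost at most $4\eta Tw^*$ in conditional expectation. A task attaining $w^*$ lies in $S$ with probability at least $1/2$, so $w^*\le2\,\E[\LP^*(S)\mid Y^0,Y^1]$. The expected cost is thus at most $(8/k)\,\E[\LP^*(S)]$. Subtracting it from~\eqref{eq:value} leaves at least $(1-O(\varepsilon))\,\E[\LP^*(S)]$. Since $\E[\LP^*(S)]\ge\E[\OPT(R)]$, the theorem follows. \qed

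\end{document}
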